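# Approximating the Semantics of Logic Programs by Rounding and Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [11] Hölldobler, Kalinke and Störr showed that a 3–layered recurrent neural network can approximate the fixed point of the meaning function $T_{\mathcal P}$ of any acyclic logic program $\mathcal P$ with an injective level mapping. In this article we give a short, self-contained proof. We round a real number to the nearest code of an interpretation, apply $T_{\mathcal P}$, and let the network compute local averages of the resulting function. Each pass through the network then settles one more level of the fixed point, and its error is rounded away in the next pass. The proof needs no contraction, no continuity and no universal approximation theorem, and it gives the weights by a formula. We also recover the uniform approximation of the real valued meaning function.

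**Keywords:** Recurrent Neural Networks, Logic Programs, Fixed Points, Approximations.

## 1. Introduction

A first order logic program may speak about infinitely many atoms, whereas a neural network has finitely many units. For propositional programs this conflict does not arise, and the meaning function $T_{\mathcal P}$ can be computed exactly by threshold units [10]. For first order programs Hölldobler, Kalinke and Störr [11] proposed to encode interpretations as real numbers and to settle for approximations. Their main result, Theorem 4 of [11], concerns acyclic programs with an injective level mapping. It provides, for each $N$, a recurrent network whose state eventually agrees with the fixed point of $T_{\mathcal P}$ on all atoms of level below $N$.

Their proof first shows that $T_{\mathcal P}$ is a contraction on a complete metric space. It then transfers $T_{\mathcal P}$ to the real line, interpolates linearly, and verifies in a case analysis that the resulting function $f_{\mathcal P}$ is again a contraction. Funahashi's theorem [8] supplies a network close to $f_{\mathcal P}$, and the contraction bounds the errors which accumulate during the iteration.

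Later work has extended this result in two directions. Hitzler, Hölldobler and Seda [9] treat more programs and operators by topological methods, still relying on Funahashi's theorem. Bader, Hitzler and Witzel [3], whose work is closest to ours, construct networks explicitly. They approximate the encoded meaning function by a piecewise constant function and replace its steps by sigmoids (see also [2]). As far as we know, the iteration of such networks has so far been controlled by a contraction or Lipschitz estimate on the real line.

Is such an estimate needed? Must the function imitated by the network even be continuous? In this article both questions are answered negatively. The codes of interpretations are separated by gaps, so rounding removes a small error before it can accumulate. Rounding is discontinuous, but we only need a network which computes local averages, and such a network exists for every bounded function.

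The ingredients have a history. Propositions 1 and 2 below are forms of the elementary facts behind Propositions 1 and 3 of [11], and the first goes back to Fitting [7]. Sums of shifted sigmoids and their reading as weighted averages are standard in constructive approximation [4, 5, 6]. Keeping a network near the codes of discrete states is the method by which Omlin and Giles simulate finite automata [12]. Our contribution is to combine these ideas into one invariant, Proposition 4, from which the theorem follows by induction. All ingredients are proved here.

Section 2 fixes the notation. Sections 3, 4 and 5 each supply one fact, about programs, codes and networks respectively. Section 6 derives the main theorem, Section 7 treats $f_{\mathcal P}$, and Section 8 compares the proofs. The proofs themselves are collected in the appendix.

## 2. Preliminaries

### 2.1. Logic Programs

We work in the setting of [11]. A program $\mathcal P$ consists of clauses $A\leftarrow L_1,\dots,L_m$, with an atom as head and literals in the body. An *interpretation* is a subset of the set $B_{\mathcal P}$ of ground atoms. The set $T_{\mathcal P}(I)$ consists of the heads of those ground instances of clauses whose bodies are true in $I$.

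Throughout, $\mathcal P$ is *acyclic* with respect to an injective *level mapping* $\|\ \|:B_{\mathcal P}\to\{1,2,\dots\}$. This means that in each ground instance of a clause, all atoms of the body have a lower level than the head.

For $k\ge0$ let $B_k$ be the set of atoms of level at most $k$, and write $I\equiv_k J$ if $I\cap B_k=J\cap B_k$. The distance $d_{\mathcal P}(I,J)$ is $2^{-n}$ if $n$ is the lowest level at which $I$ and $J$ differ, and $0$ if $I=J$. In particular, $I\equiv_N J$ implies $d_{\mathcal P}(I,J)\le2^{-N}$.

### 2.2. Neural Networks

Fix any non-constant, bounded, non-decreasing activation function $\phi:\mathbb R\to\mathbb R$. A 3–layered network with one linear input unit and one linear output unit computes a *network function*
$$g(x)=\sum_{i=1}^{m}c_i\,\phi(w_ix-\theta_i).$$
Feeding the output back with weight 1 gives a recurrent network, whose state after $n$ passes is the iterate $g^n(x)$.

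Network functions form a vector space which contains the constants (take $w_i=0$). Replacing $\phi$ by $a\phi+b$ with $a>0$ does not change this space. We may therefore assume that $\phi$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

## 3. Acyclic Logic Programs

Acyclicity is used only through the following fact.

**Proposition 1.** *If $I\equiv_kJ$, then $T_{\mathcal P}(I)\equiv_{k+1}T_{\mathcal P}(J)$.*

Thus the equation $M=T_{\mathcal P}(M)$ says that, for every $k$, an atom of level $k+1$ belongs to $M$ iff it belongs to $T_{\mathcal P}(M\cap B_k)$. This is a definition by recursion on the level. Hence $T_{\mathcal P}$ has exactly one fixed point $M_{\mathcal P}$.

## 4. Rounding Real Numbers to Interpretations

As in [11], the *code* of an interpretation $I$ is
$$R(I)=\sum_{A\in I}4^{-\|A\|}\in[0,\tfrac13].$$
For $x\in\mathbb R$, $R^{-1}(x)$ is the interpretation whose code is nearest to $x$, the lower code being taken in case of a tie.¹

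**Definition 1.** The *$k$-cell* of $I$ is the interval
$$C_k(I)=\big[\,R(I\cap B_k),\ R(I\cup(B_{\mathcal P}\setminus B_k))\,\big].$$

This is the smallest interval containing the codes of all $J\equiv_kI$, and both end points are such codes. Clearly $C_{k+1}(I)\subseteq C_k(I)$. All interpretations have the same $0$-cell, which contains every code.

We write $\operatorname{dist}(x,C)$ for the distance from a number $x$ to an interval $C$.

**Proposition 2.** *The cell $C_k(I)$ has length at most $4^{-k}/3$. If $\operatorname{dist}(x,C_k(I))<4^{-k}/3$, then $R^{-1}(x)\equiv_kI$.*

## 5. Averaging by a Feed Forward Network

Let $F:[-1,1]\to[0,1]$ be an arbitrary function, $q$ a positive integer and $\delta=1/q$. Choose $w>0$ with $\phi(w)-\phi(-w)\ge1-\delta$, and consider the network function
$$g(x)=F(-1)+\sum_{j=-q+1}^{q}\Big(F\big(\tfrac jq\big)-F\big(\tfrac{j-1}q\big)\Big)\,\phi\big(w(2qx-2j+1)\big).\tag{1}$$

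**Proposition 3.** *For every $x\in\mathbb R$, $g(x)$ is a weighted average of values of $F$. If $x\in[-1,1]$ and an interval $C$ contains $F(t)$ for all $t\in[-1,1]$ with $|t-x|\le\delta$, then $\operatorname{dist}(g(x),C)\le\delta$.*

## 6. Approximating the Fixed Point

We apply this construction to the function which rounds its argument and then applies the program.

**Definition 2.** Let $F_{\mathcal P}(t)=R(T_{\mathcal P}(R^{-1}(t)))$. Given $N\in\mathbb N$, let $\tilde f_{\mathcal P}$ be the network function (1) for $F=F_{\mathcal P}$ and $q=6\cdot4^N+1$, and let $\delta=1/q$.

Consider, for example, the program of [11] with clauses $p(0)$ and $p(s(X))\leftarrow p(X)$, and levels $\|p(s^n(0))\|=n+1$. Here $F_{\mathcal P}(t)=(1+r)/4$, where $r$ is the code nearest to $t$. So $F_{\mathcal P}$ jumps in the middle of every gap between codes. Such jumps do no harm:

**Proposition 4.** *For all $0\le k\le N$, all interpretations $I$ and all $x\in\mathbb R$,*
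$$\operatorname{dist}(x,C_k(I))\le\delta\quad\Longrightarrow\quad\operatorname{dist}\big(\tilde f_{\mathcal P}(x),\,C_{k+1}(T_{\mathcal P}(I))\big)\le\delta .$$

One level is gained, while the error bound stays the same. Iterating this implication gives the main theorem.

**Theorem 1.** *Let $\mathcal P$ be acyclic with respect to an injective level mapping, and let $N\in\mathbb N$. The recurrent network computing $\tilde f_{\mathcal P}$ has the following properties.*

*(i) For all $x\in\mathbb R$ and all $n\ge N+1$,*
$$d_{\mathcal P}\big(R^{-1}(\tilde f^{\,n}_{\mathcal P}(x)),\,M_{\mathcal P}\big)\le2^{-N}.$$

*(ii) For all interpretations $I$ and all $n\ge0$,*
$$d_{\mathcal P}\big(R^{-1}(\tilde f^{\,n}_{\mathcal P}(R(I))),\,T^n_{\mathcal P}(I)\big)\le2^{-N}.$$

Part (i) is Theorem 4 of [11], with $n_0=N+1$ and with $\mathbb R$ in place of $[-1,1]$. Taken by itself, its conclusion is also satisfied by the constant network with value $R(M_{\mathcal P})$. The point of the theorem, however, is that the network reaches $M_{\mathcal P}$ by imitating $T_{\mathcal P}$. Part (ii) shows that our network does so from every interpretation and for all time.

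## 7. Approximating the Interpolated Function $f_{\mathcal P}$

In [11] the imitation of $T_{\mathcal P}$ is expressed by closeness to a function $f_{\mathcal P}$. This function equals $F_{\mathcal P}$ on codes, is interpolated linearly across each gap between codes, and is continued as a constant beyond the least and the greatest code. Theorem 1 does not need $f_{\mathcal P}$, but the result in this form also follows from Propositions 1–3.

**Theorem 2.** *Let $\mathcal P$ be acyclic with respect to an injective level mapping.*

*(i) For every $\varepsilon>0$ there is a network function $g$ with $|g-f_{\mathcal P}|<\varepsilon$ on $[-1,1]$.*

*(ii) For every $N\in\mathbb N$ there is an $\varepsilon>0$ such that every function $g$ with $|g-f_{\mathcal P}|<\varepsilon$ on $[-1,1]$ satisfies $d_{\mathcal P}(R^{-1}(g^n(x)),M_{\mathcal P})\le2^{-N}$ for all $x\in[-1,1]$ and $n\ge N+1$.*

Part (i) is Theorem 3 of [11], and part (ii) is its Theorem 4 for every sufficiently accurate network from part (i). Here we use the continuity of $f_{\mathcal P}$, but still no contraction, because only the last $N+1$ passes matter.

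## 8. Discussion and Future Work

The proof of Theorem 1 retains two elementary facts from [11]: the meaning function gains one level, and codes are separated by gaps. It dispenses with the completeness of the space of interpretations, Banach's theorem, the interpolation, the contraction property on $\mathbb R$, Funahashi's theorem and the estimate of accumulated errors. In their place stand one summation by parts and one induction. Unlike [3], it also needs no finite subprogram and no placement of the steps in the gaps, since an equidistant grid suffices.

The contraction is not hidden in our argument, as a change to base 3 shows. There, distinct $k$-cells are at least $3^{-k}/2$ apart and have codes as end points, so a number at distance less than $3^{-k}/4$ from a cell is rounded into it. The proof of Theorem 1 then goes through with $q=8\cdot3^N+1$. Now consider the program $p(s(X))\leftarrow p(0)$ with the levels used above. The interpretation $\{p(0)\}$ and its complement have the ternary codes $\frac13$ and $\frac16$, and their images have the codes $\frac16$ and $0$. So the encoded meaning function is not a contraction.

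We have not economized on units. The network has about $12\cdot4^N$ of them, although there are at most $2^N$ different $N$-cells. It would be interesting to know for which programs polynomially many units suffice for both parts of Theorem 1.

## Appendix

**Proof of Proposition 1:** If the head of a ground instance of a clause lies in $B_{k+1}$, then all atoms of its body lie in $B_k$. So the body has the same truth value in $I$ and in $J$. □

**Proof of Proposition 2:** Put $h=4^{-k}$ and split any code as
$$R(J)=R(J\cap B_k)+R(J\setminus B_k).$$
Since distinct atoms have distinct levels, the first term is an integer multiple of $h$ whose quaternary digits determine $J\cap B_k$, and the second lies in $[0,h/3]$. Hence $k$-cells have length at most $h/3$, and
$$J\not\equiv_kJ'\quad\Longrightarrow\quad|R(J)-R(J')|\ge 2h/3.\tag{A1}$$

If $\operatorname{dist}(x,C_k(I))<h/3$, then $x$ is at distance less than $h/3$ from an end point $R(J)$ of the cell, where $J\equiv_kI$. The code nearest to $x$ is therefore at distance less than $2h/3$ from $R(J)$. By (A1), $R^{-1}(x)\equiv_kJ\equiv_kI$. □

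**Proof of Proposition 3:** Put $s_j=\phi(w(2qx-2j+1))$ for $-q<j\le q$, and put $s_{-q}=1$ and $s_{q+1}=0$. Summation by parts turns (1) into
$$g(x)=\sum_{j=-q}^{q}(s_j-s_{j+1})\,F\big(\tfrac jq\big).$$
The weights $s_j-s_{j+1}$ are non-negative because $\phi$ is monotone, and their sum is 1.

For $x\in[-1,1]$ choose an integer $i$ with $-q\le i<q$ and $i\le qx\le i+1$. The values $F(\frac iq)$ and $F(\frac{i+1}q)$ lie in $C$, and their joint weight is
$$s_i-s_{i+2}\ge\phi(w)-\phi(-w)\ge1-\delta .$$
Replacing all other values by $F(\frac iq)$ thus changes the average by at most $\delta$ and yields a point of $C$. □

**Proof of Proposition 4:** The hypothesis implies $x\in[-1,1]$. If $|t-x|\le\delta$, then
$$\operatorname{dist}(t,C_k(I))\le2\delta<4^{-k}/3.$$
So $R^{-1}(t)\equiv_kI$ by Proposition 2, and $F_{\mathcal P}(t)\in C_{k+1}(T_{\mathcal P}(I))$ by Proposition 1. Now apply Proposition 3 to this cell. □

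**Proof of Theorem 1:** (i) Since $n-N\ge1$, the number $\tilde f^{\,n-N}_{\mathcal P}(x)$ is an average of codes and so lies in $C_0(M_{\mathcal P})$. Apply Proposition 4 for $k=0,\dots,N-1$ with $I=M_{\mathcal P}=T_{\mathcal P}(M_{\mathcal P})$. This gives
$$\operatorname{dist}\big(\tilde f^{\,n}_{\mathcal P}(x),\,C_N(M_{\mathcal P})\big)\le\delta<4^{-N}/3,$$
and Proposition 2 yields the claim.

(ii) We have $R(I)\in C_N(I)$, and $C_{N+1}(J)\subseteq C_N(J)$ for all $J$. So Proposition 4 with $k=N$ gives, by induction on $n$,
$$\operatorname{dist}\big(\tilde f^{\,n}_{\mathcal P}(R(I)),\,C_N(T^n_{\mathcal P}(I))\big)\le\delta.$$
Again Proposition 2 yields the claim. □

**Proof of Theorem 2:** Write $f=f_{\mathcal P}$. If $x\in C_k(I)$, then the nearest codes $u\le x$ and $v\ge x$ also lie in this cell, and $f(x)$ lies between $F_{\mathcal P}(u)$ and $F_{\mathcal P}(v)$. By Propositions 2 and 1,
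$$f(C_k(I))\subseteq C_{k+1}(T_{\mathcal P}(I)).\tag{A2}$$

For each $k$, the $k$-cells and the closures of their complementary intervals form a finite closed cover of $\mathbb R$. On each cell $f$ varies by at most $4^{-k}$, by (A2), and on each of the other intervals it is affine. Hence $\limsup_{y\to x}|f(y)-f(x)|\le4^{-k}$ for all $x$ and $k$. So $f$ is continuous, and its modulus of continuity $\omega$ on $[-1,1]$ satisfies $\omega(\eta)\to0$ as $\eta\to0$.

(i) Take $F=f$ in (1). Proposition 3 gives $|g-f|\le\omega(1/q)+1/q$ on $[-1,1]$, which is less than $\varepsilon$ for large $q$.

(ii) For $\varepsilon\le\frac12$ the function $g$ maps $[-1,1]$ into itself. The numbers $e_m=\sup_{[-1,1]}|g^m-f^m|$ satisfy $e_0=0$ and $e_{m+1}\le\varepsilon+\omega(e_m)$. So we can choose $\varepsilon$, independently of $g$, such that $e_{N+1}<4^{-N}/3$.

Let $y=g^{n-N-1}(x)$. Then $f(y)\in C_0(M_{\mathcal P})$, and so $f^{N+1}(y)\in C_N(M_{\mathcal P})$ by (A2). Thus $g^n(x)=g^{N+1}(y)$ is at distance less than $4^{-N}/3$ from $C_N(M_{\mathcal P})$, and Proposition 2 yields the claim. □

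## Notes

1. A nearest code exists because the series defining $R$ converges uniformly, which makes the set of codes a continuous image of the compact space $\{0,1\}^{B_{\mathcal P}}$. A code determines its interpretation by (A1).
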